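\documentclass[10pt,letter,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Grel}{G^{\mathrm{rel}}}

\title{Uniform Approximation Guarantees for Monotone Collapsing Bandits with Deferrable Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward restless bandits with $N$ heterogeneous multi-state arms and $B$ activations per slot, where an activation both reveals the state of an arm and changes its transitions. We assume that rewards and transitions are monotone, that activation lowers neither the reward nor the next state, and that each arm is ergodic in a purely qualitative sense. The key further hypothesis is that exchanging an activation with the following passive slot does not lower the state: $P^0P^1\succeq P^1P^0$. We construct a polynomial-time policy whose gain over never activating is at least $1/9$ of the gain of Whittle's relaxation for every $B$, and at least a fraction $1-3\sqrt{\ln B/B}$ of it for $B\ge2$. These bounds are independent of the number of arms, the number of states and the mixing times. No threshold structure or indexability is needed, and the result also holds for fully observed arms. It covers the one-step random-walk model whenever $p_1\ge p_0$, $q_1\le q_0$ and $p_1q_0>0$. The loss relative to the relaxation is optimal up to a factor of order $\sqrt{\ln B}$. Without the exchange condition the optimal gain can be arbitrarily close to a fraction $B/N$ of the relaxed gain, even for TP2 birth--death arms.
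\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a controller activates at most $B$ of $N$ independent controlled Markov chains in each slot. Whittle \cite{Whittle} relaxed this constraint to one that holds on average, which separates the arms. The usual way back to a feasible policy is to prove that the single-arm problem has a threshold solution, deduce indexability, and rank the arms by their indices. This route does not by itself bound the performance of the resulting policy \cite{WW,Ghosh}.

Krishna, Meshram and Kaza \cite{KMK} take the first step of this route for \emph{collapsing bandits} with $M$ states. An arm is seen only when activated, and its transition matrix $P^a$ depends on the action $a$. Their main example is a reflected random walk that moves up with probability $p_a$ and down with probability $q_a$. For $M\ge4$, their threshold condition for this model forces the discount factor to be at most $1/M$ (Remark~\ref{rem:discount}). Their aim is a scalable policy for monitoring many locations with few sensors. We ask whether such a policy can be \emph{provably} close to optimal over long horizons, for any number of states and however slowly the arms mix.

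The obstacle is that an arm which is denied an activation leaves its planned trajectory. It also misses the observation on which the rest of its plan depends. The random walk of \cite{KMK} has a property that allows both losses to be repaired. If $U$ and $D$ denote the reflected up and down shifts, then
\begin{equation}\label{eq:comm}
P^0P^1-P^1P^0=(p_1q_0-p_0q_1)(DU-UD),
\end{equation}
and $DU$ dominates $UD$ at both boundaries. So when activation pushes the walk upward, a late activation leaves the arm at least as high as a punctual one would have. We show that this property yields uniform guarantees for a broad class of monotone arms.

\subsection{Related Work}

\textbf{Partially observable RMAB:} Indexability of two-state arms is studied in \cite{LiuZhao} for action-independent transitions and in \cite{Mate} for action-dependent ones. Multi-state results include restart models \cite{AM}, relaxed indexability \cite{Liu}, the threshold conditions of \cite{KMK}, and sufficient conditions for indexability with three states \cite{MKK}. They do not give approximation ratios for heterogeneous $N$-armed systems.

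\textbf{Approximation algorithms:} The general RMAB is PSPACE-hard \cite{PT}. The closest guarantee to ours is due to Guha, Munagala and Shi \cite{GMS}. They obtain a $(2+\epsilon)$-approximation for two-state bursty arms with action-independent transitions. They also obtain a $2$-approximation for a class with separable transition probabilities that increase with the idle time, and they show that the relaxation gap is unbounded without separability. Their constant is better than ours on their classes. To our knowledge, no constant ratio was known for multi-state collapsing bandits with action-dependent transitions of the kind studied in \cite{KMK}.

\textbf{Asymptotic optimality:} For fully observed heterogeneous arms with $B$ proportional to $N$, Zhang, Hong and Wang \cite{ZHW} and Narasimha and Gast \cite{NG} prove additive bounds with leading term $O(1/\sqrt N)$ per arm. They need no order structure, but their constants depend on mixing or coupling times. For a random walk these times grow with $M$ and with the inverse step probabilities. Our bound is multiplicative, has absolute constants, and allows $N\gg B$.

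\textbf{Techniques:} Letting real arms follow independent virtual copies is the idea of Hong, Xie, Chen and Wang \cite{FTVA}, who wait for the two copies to synchronize. We instead repay every denied activation and keep the real arm \emph{above} its copy. Our treatment of observations is a garbling in the sense of Blackwell \cite{Blackwell}. Scaling down a relaxed solution and then resolving conflicts is standard in contention resolution \cite{FSZ}. We also use leaky buckets \cite{Cruz} and Loynes' stationary queue \cite{Loynes}.

\subsection{Our Contributions}

All results concern the long-run average reward. The first two require Assumptions~\ref{a:reward}--\ref{a:erg} below.
\begin{enumerate}
\item \textbf{A uniform guarantee:} A polynomial-time policy earns at least $1/9$ of the relaxed gain, and at least $1-3\sqrt{\ln B/B}$ of it when $B\ge2$ (Theorem~\ref{thm:main}). Gains are measured above the reward of never activating, so a large passive reward cannot make the bound trivial.
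\item \textbf{Random walks and other models:} The guarantee holds for the random walks of \cite{KMK} with $p_1\ge p_0$, $q_1\le q_0$ and $p_1q_0>0$, for every $M$ (Theorem~\ref{thm:walk}). The transition assumptions also cover improving restarts and Markov-modulated finite buffers (Proposition~\ref{prop:cases}).
\item \textbf{Limits:} A loss of order $1/\sqrt B$ against the relaxation is unavoidable. Changing a single transition probability of the random walk can destroy the exchange condition and reduce the ratio to nearly $B/N$ (Theorem~\ref{thm:limits}).
\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:decouple} decouples it. Section~\ref{sec:single} shows how one arm follows its plan under delays. Section~\ref{sec:budget} enforces the budget and proves the main theorem. Section~\ref{sec:limits} gives the limiting examples. Longer proofs are in the Appendix.

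\section{Mathematical Model}\label{sec:model}

Arm $n$ has a partially ordered state set $\mathcal S_n$ with at most $M$ elements. The main case is the chain $0<1<\dots<M-1$. Under action $a\in\{0,1\}$ the arm has transition matrix $P_n^a$ and reward column vector $r_n^a$. Its initial law is $\omega_n(0)$. Arms start independently and move independently given the actions. Distributions are row vectors, $e_i$ is the point mass at $i$, and we drop $n$ when discussing one arm.

\subsection{Belief Update}

In the \emph{collapsing model}, activation reveals the current state $i$, and the next belief is $e_iP^1$. A passive slot reveals nothing and maps the belief $\omega$ to $\omega P^0$. In the \emph{fully observed model}, all states are visible before each decision. Our results hold in both models.

\subsection{Stochastic Order and Assumptions}

Write $\mu\succeq\nu$ if $\mu f\ge\nu f$ for every nondecreasing $f$. For stochastic matrices, write $P\succeq P'$ if this holds row by row. Call $P$ \emph{monotone} if $Pf$ is nondecreasing whenever $f$ is. On a chain, every TP2 stochastic matrix is monotone. The relation $\succeq$ is preserved under right multiplication by a monotone matrix and under left multiplication by any stochastic matrix.

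\begin{assum}[Rewards]\label{a:reward}
The vectors $r^0$ and $r^1$ are nondecreasing, and $\delta:=r^1-r^0\ge0$.
\end{assum}
\begin{assum}[Monotone, helpful activation]\label{a:mono}
The matrices $P^0$ and $P^1$ are monotone, and $P^1\succeq P^0$.
\end{assum}
\begin{assum}[Deferrability]\label{a:defer}
$P^0P^1\succeq P^1P^0$.
\end{assum}
\begin{assum}[Ergodicity]\label{a:erg}
The matrix $P^0+P^1$ is irreducible, and all rows of $(P^0)^t$ converge to one distribution $\pi$.
\end{assum}

No rate of convergence is assumed, and $P^0$ may have an absorbing state. Applying Assumption~\ref{a:defer} $d$ times gives
\begin{equation}\label{eq:swap}
(P^0)^dP^1\succeq P^1(P^0)^d,\qquad d\ge0.
\end{equation}

We use Strassen's theorem \cite{Strassen,KKO}: $\mu\succeq\nu$ if and only if there is a coupling of $x\sim\mu$ and $z\sim\nu$ with $x\ge z$. On a finite set such a coupling is found by one maximum-flow computation.

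\begin{lemma}[Relabelling]\label{lem:relabel}
Let $x\sim\mu$, and suppose $\mu\succeq bK$ for a distribution $b$ and a stochastic matrix $K$. From $x$ and fresh randomness one can generate a label $y\sim b$ such that the conditional law $\mu^y$ of $x$ given $y$ satisfies $\mu^y\succeq e_yK$.
\end{lemma}
\begin{proof}
Form a joint law by drawing $y\sim b$, then $z\sim e_yK$, and then $x\ge z$ from a Strassen coupling of $\mu$ and $bK$, conditioned on $z$. Given the actual $x$, draw $y$ from its conditional distribution under this law.
\end{proof}

\subsection{Problem Formulation}

Fix an integer $1\le B\le N$. A policy $\phi$ may be randomized and history dependent. Let $s_n(t)$ and $A_n(t)$ be the state and action of arm $n$. Never activating earns the average reward $J^0=\sum_n\pi_nr_n^0$. The \emph{gain} of $\phi$ is
\[
G(\phi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_n\E\, r_n^{A_n(t)}(s_n(t))-J^0 .
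\]
A policy is \emph{feasible} if $\sum_nA_n(t)\le B$ in every slot. Let $G^*$ be the supremum of $G$ over feasible policies. Whittle's relaxation $\Grel\ge G^*$ is the supremum, in the same observation model, over policies with
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\E A_n(t)\le B .
\]

\section{Decoupling of the Restless Multi-Armed Bandit}\label{sec:decouple}

Put $L=\max\{3M,100N\}$. We attach to each arm a finite decision process whose states $\xi$ carry beliefs $b(\xi)$.

In the collapsing model, $\xi=(i,k)$ with $0\le k<L$. It records that the last activation showed $i$ and was followed by $k$ passive slots, so $b(\xi)=e_iP^1(P^0)^k$. Activation leads to $(j,0)$ with probability $b(\xi)_j$. The passive action leads to $(i,k+1)$ and is allowed only if $k<L-1$. In the fully observed model, $\xi$ is the state itself and $b(\xi)=e_\xi$. In both models the reward is $b(\xi)r^a$, and the next state $\xi'$ satisfies
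\begin{equation}\label{eq:mean}
\E[b(\xi')\mid\xi,a]=b(\xi)P^a .
\end{equation}

Let $\Psi_n$ be the polytope of stationary state--action frequencies of this process. For $\psi\in\Psi_n$ put
\[
R_n(\psi)=\sum_{\xi,a}\psi(\xi,a)\,b(\xi)r_n^a,\qquad \rho_n(\psi)=\sum_\xi\psi(\xi,1).
\]
We solve the polynomial-size linear program
\begin{equation}\label{eq:lp}
\max_{\psi_n\in\Psi_n}\ \sum_nR_n(\psi_n)\quad\text{s.t.}\quad\sum_n\rho_n(\psi_n)\le B+\frac NL .
\end{equation}

A stationary randomized rule for an arm generates a \emph{nominal trajectory} $(\xi(s),a(s))_{s\ge0}$ with beliefs $b(s)=b(\xi(s))$. In the fully observed model it starts from $\xi(0)\sim\omega(0)$. In the collapsing model it starts from an extra transient state with $b(0)=\omega(0)$ and $a(0)=1$. A time $s$ with $a(s)=1$ is a \emph{request}.

\begin{lemma}[Nominal rules]\label{lem:nominal}
Let Assumptions~\ref{a:reward}, \ref{a:mono} and \ref{a:erg} hold, and let $0<\kappa<1$. From \eqref{eq:lp} one can compute stationary rules whose chains are irreducible and aperiodic, apart from the extra initial state. Their request rates $\rho_n$ and gains $g_n=R_n-\pi_nr_n^0$ satisfy
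\begin{gather*}
g_n\ge0,\qquad \sum_ng_n\ge\kappa\Grel,\\
\rho_n\le\kappa+\frac1{50N},\qquad\sum_n\rho_n\le\kappa B+\frac1{50}.
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:nominal}.\end{proof}

\section{Restless Single-Armed Bandit with Delayed Activations}\label{sec:single}

\subsection{Deferred Execution}

The controller generates the nominal trajectories gradually. The \emph{record} consists of all nominal entries generated so far, for all arms. At the start of slot $t$, the entries of an arm are known up to a \emph{nominal time} $\sigma=\sigma(t)\le t$. This is the time of its oldest unserved request, or $t$ if there is no earlier one. The arm is \emph{pending} if $a(\sigma)=1$.

A \emph{scheduler} chooses which pending arms to activate, as a deterministic function of the record. The controller also keeps the law $\mu(t)$ of the true state given the record. True observations are used only to generate labels and are then discarded.

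Initially $\sigma=0$ and $\mu=b(0)$. To \emph{advance to} $\xi$ means to set $\xi(\sigma+1)=\xi$, increase $\sigma$ by one, and draw the new $a(\sigma)$ from the nominal rule. In the collapsing model, slot $t$ is processed as follows.
\begin{enumerate}
\item If the arm is activated, relabel the observed state with $b=b(\sigma)$ and $K=(P^0)^{t-\sigma}$. If the label is $y$, set $\mu\leftarrow\mu^yP^1$ and advance to $(y,0)$. If the arm is not activated, set $\mu\leftarrow\mu P^0$.
\item While $\sigma\le t$ and $a(\sigma)=0$, advance to the passive successor of $\xi(\sigma)$.
\end{enumerate}

In the fully observed model, first set $\mu\leftarrow\mu P^{A(t)}$ and observe the state $x$ at time $t+1$. Then perform the following step once if the arm was activated, and afterwards repeat it while $\sigma\le t$ and $a(\sigma)=0$: relabel $x$ with $b=b(\sigma)P^{a(\sigma)}$ and $K=(P^0)^{t-\sigma}$, set $\mu\leftarrow\mu^y$, and advance to $y$.

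\begin{lemma}[The real arm stays above its plan]\label{lem:exec}
Under Assumptions~\ref{a:mono} and \ref{a:defer}, and for any scheduler, this procedure is well defined and
\begin{equation}\label{eq:inv}
\mu(t)\succeq b(\sigma(t))\,(P^0)^{t-\sigma(t)} .
\end{equation}
The record evolves with the same law as if $N$ independent nominal trajectories had been drawn in advance and were read as needed.
\end{lemma}
\begin{proof}See Appendix~\ref{app:exec}.\end{proof}

From now on we work with trajectories drawn in advance. The requests then form independent input streams that the scheduler cannot influence. Each activation serves the oldest outstanding request of its arm. If $Q_n(t)$ is the backlog after slot $t$, with $Q_n(-1)=0$, then
\[
Q_n(t)=Q_n(t-1)+a_n(t)-A_n(t).
\]
The arm is pending in slot $t$ exactly when $Q_n(t-1)+a_n(t)\ge1$. The scheduler does not know the later requests of a backlogged arm, because they have not yet been read.

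\subsection{The Reward of Punctual Requests}

Let $O_n(s)$ be the indicator that arm $n$ makes a request at time $s$ and that this request is served in slot $s$.

\begin{definition}
A scheduler is \emph{$\epsilon$-punctual} if, for every $n$ and every $\epsilon'>\epsilon$, there is an almost surely finite stopping time $\tau$ of trajectory $n$ such that, for all $s$,
\[
\E[O_n(s)\mid\text{trajectory }n]\ge(1-\epsilon')\,a_n(s)\quad\text{on }\{s\ge\tau\}.
\]
\end{definition}

Conditioning on the whole trajectory matters. The gain of an arm may come from rare climbs that need very many consecutive activations.

\begin{lemma}\label{lem:reward}
Under Assumptions~\ref{a:reward}--\ref{a:erg}, run the rules of Lemma~\ref{lem:nominal} with an $\epsilon$-punctual scheduler, where $\epsilon<1$. Then every arm satisfies
\[
\liminf_{t\to\infty}\E\,r_n^{A_n(t)}(s_n(t))\ge\pi_nr_n^0+(1-\epsilon)g_n .
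\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:reward}.\end{proof}

\section{Scheduling under the Hard Budget}\label{sec:budget}

\subsection{The Reservation Rule}

Fix $0<\theta<1$, and feed the requests of each arm into a private bucket that drains at rate $\theta$. With $w_n(-1)=0$, define
\begin{align*}
c_n(t)&=\min\{\theta,\ w_n(t-1)+a_n(t)\},\\
w_n(t)&=w_n(t-1)+a_n(t)-c_n(t).
\end{align*}
Arm $n$ is \emph{engaged} at time $t$ if $c_n(t)=\theta$. A \emph{spell} is a maximal interval of engaged times. Every request lies in a spell. If a spell starts at $u$, then $w_n(u-1)=0$.

The \emph{reservation rule} with $B'$ servers has $B'$ reservations. It does the following in slot $t$, breaking ties by arm index.
\begin{enumerate}
\item Holders of a reservation that are no longer engaged release it.
\item Free reservations go to engaged arms that have $Q_n(t-1)=0$ and do not already hold one.
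\item All pending holders are activated. Other pending arms are then activated until $B'$ servers are busy or none is left.
\end{enumerate}
A holder never acquires a backlog. The rule therefore inspects buckets only for arms with $\sigma(t)=t$, and it is a function of the record. Reservations protect dense runs of requests. The slack $1-\theta$ ensures that, between such runs, there is time to repay a backlog.

\begin{lemma}[Punctuality]\label{lem:sched}
Let the requests come from independent finite irreducible aperiodic chains, with arbitrary initial laws and with rates $\rho_n$.
\begin{enumerate}
\item[(a)] Suppose that every $\rho_n<1/2$ and $\sum_n\rho_n\le0.27B$. The arms can be split into $B$ groups so that the rule with one server per group and $\theta=1/2$ is $0.54$-punctual.
\item[(b)] Let $B\ge20$ and $\zeta=2\sqrt{\ln B/B}$. Suppose that every $\rho_n<1-1/B$ and $\sum_n\rho_n\le(1-\zeta)B-3$. The rule with $B$ servers and $\theta=1-1/B$ is $(B\ln B)^{-1/2}$-punctual.
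\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sched}.\end{proof}

\subsection{Main Result}

Define $\alpha_1=1/9$ and
\[
\alpha_B=\max\Big\{\frac19,\ 1-3\sqrt{\frac{\ln B}{B}}\Big\},\qquad B\ge2 .
\]

\begin{theorem}\label{thm:main}
Suppose that every arm satisfies Assumptions~\ref{a:reward}--\ref{a:erg}. In both the collapsing and the fully observed model, and for any initial laws, there is a feasible policy $\phi$ with
\[
G(\phi)\ \ge\ \alpha_B\,\Grel\ \ge\ \alpha_B\,G^* .
\]
It is obtained by solving polynomial-size linear programs. Running it for $T$ slots takes $T\cdot\mathrm{poly}(N,M,\log T)$ arithmetic operations and random draws.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:nominal} and \ref{lem:reward} give $G(\phi)\ge\kappa(1-\epsilon)\Grel$ for any $\epsilon$-punctual scheduler. With $\kappa=1/4$, Lemma~\ref{lem:sched}(a) applies, and $\kappa(1-\epsilon)=0.115>1/9$.

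Now suppose $\alpha_B>1/9$, which forces $B\ge20$. Take $\kappa=1-\zeta-4/B$, which lies in $(0,1)$. Since $N\ge B$, Lemma~\ref{lem:nominal} supplies the hypotheses of Lemma~\ref{lem:sched}(b). Hence
\[
\kappa(1-\epsilon)\ge1-\sqrt{\frac{\ln B}{B}}\Big(2+\frac4{\sqrt{B\ln B}}+\frac1{\ln B}\Big),
\]
and the bracket is less than $3$ for $B\ge20$.

In $T$ slots each arm generates at most $T+1$ nominal entries. Each entry needs at most one matrix power, with exponent at most $T$, and one application of Lemma~\ref{lem:relabel}.
\end{proof}

\subsection{Special Cases and Interpretations}

\begin{proposition}\label{prop:cases}
Assumptions~\ref{a:mono} and \ref{a:defer} hold for the following arms.
\begin{enumerate}
\item[(a)] \emph{Improving restarts.} The matrix $P^0$ is monotone, and all rows of $P^1$ equal a distribution $\gamma$ that dominates every row of $P^0$.
\item[(b)] \emph{Modulated finite buffers.} The state is $(e,i)$, where $e$ is an uncontrolled finite Markov chain and $i\in\{0,\dots,m\}$. States with equal $e$ are ordered by $i$, and others are incomparable. The level moves to $[i+Y+aW]$, where $[\cdot]$ is projection onto $[0,m]$. The integer $Y$ has a law determined by the transition of $e$, and the integers $W\ge0$ are i.i.d.\ and independent of everything else.
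\end{enumerate}
\end{proposition}
\begin{proof}
In (a), Assumption~\ref{a:mono} is immediate. The rows of $P^0P^1$ equal $\gamma$, and those of $P^1P^0$ equal $\gamma P^0\preceq\gamma$. In (b), the update is nondecreasing in $i$ and $a$. Use the same environment path, increments $Y,Y'$ and variable $W$ for both orders of the actions. Since $[x+W]\le[x]+W$,
\[
\big[[i+Y+W]+Y'\big]\le\big[[i+Y]+Y'+W\big].\qedhere
\]
\end{proof}

In (b), the level $i$ can be the free space in a queue with Markov-modulated arrivals, and $W$ the service. Taking $m=0$ gives an arbitrary common transition matrix $P^0=P^1$.

\subsection{One-Step Random-Walk Transitions}

On $\{0,\dots,M-1\}$ with $M\ge2$, let $U$ and $D$ be the matrices of the maps $i\mapsto\min\{i+1,M-1\}$ and $i\mapsto\max\{i-1,0\}$. The birth--death model of \cite{KMK} is
\[
P^a=(1-p_a-q_a)I+p_aU+q_aD,
\]
where $p_a,q_a\ge0$ and $p_a+q_a\le1$.

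\begin{theorem}\label{thm:walk}
Let every arm be such a walk, with its own number of states and its own parameters, satisfying
\[
p_1\ge p_0,\qquad q_1\le q_0,\qquad p_1q_0>0 .
\]
If the rewards satisfy Assumption~\ref{a:reward}, then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}
\begin{proof}
Each $P^a$ is a mixture of nondecreasing maps, so it is monotone. The identity
\[
P^1-P^0=(p_1-p_0)(U-I)+(q_0-q_1)(I-D)
\]
gives $P^1\succeq P^0$. Expanding the two products gives \eqref{eq:comm}, whose coefficient is nonnegative. The matrix $DU$ maps $i$ to $\max\{i,1\}$, and $UD$ maps $i$ to $\min\{i,M-2\}$. Thus $DU\succeq UD$, and Assumption~\ref{a:defer} holds.

Since $p_1,q_0>0$, the matrix $P^0+P^1$ is irreducible. Under $P^0$, state $0$ is accessible from every state and has a self-loop of probability $1-p_0\ge q_0>0$. This gives Assumption~\ref{a:erg}.
\end{proof}

For $M=2$, Theorem~\ref{thm:walk} covers the health-intervention arms of \cite{Mate}, whose transitions are positively correlated and improved by activation.

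\begin{remark}[Discounting]\label{rem:discount}
For $M\ge4$, the threshold condition in \cite[Theorem~2]{KMK} is $m_\delta\ge\beta S_R/(1-\beta)$. Here $m_\delta$ is the least increment of $\delta$, and $S_R$ is the largest reward span. Since $(M-1)m_\delta\le S_R$, it forces $\beta\le1/M$ unless $S_R=0$.

Our results address the opposite, long-horizon regime. They do not hold for the discounted relaxation with an absolute constant. Take $N=\lfloor B/(1-\beta)\rfloor$ two-state arms that start in state $1$, with $r^0=0$, $r^1=(0,1)^{\mathsf T}$, and $p_a=1-q_a\to0$. The discounted relaxation earns $N$ in the first slot, while the optimal feasible value tends to $B$.
\end{remark}

\section{Illustrations of the Limits}\label{sec:limits}

\begin{theorem}\label{thm:limits}
Let $B\ge1$ and $\epsilon>0$. The following hold in both observation models.
\begin{enumerate}
\item[(a)] There is an instance of Theorem~\ref{thm:walk} with $M=2$, $\Grel>0$ and
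\[
G^*\le\Big(1-\frac1{4\sqrt B}+\epsilon\Big)\Grel .
\]
\item[(b)] For every $N>B$ there is an instance with $N$ identical TP2 birth--death arms that satisfies Assumptions~\ref{a:reward}, \ref{a:mono} and \ref{a:erg}, and has
\[
\Grel=N,\qquad G^*\le B+\epsilon .
\]
Each arm differs from a walk of Theorem~\ref{thm:walk} only in the probability of moving from $0$ to $1$ under activation, and the corresponding holding probability.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

Part (a) is the familiar fluctuation bound, in the spirit of the gap example of \cite{GMS}. In part (b), the ratio $B/N$ is the trivial one obtained by serving only the best $B$ arms. That instance also satisfies Assumptions~1--4 of \cite{KMK}. Monotone rewards and TP2 birth--death dynamics therefore do not suffice for any uniform guarantee against the relaxation.

\section{Conclusion}

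For monotone, ergodic arms with helpful and deferrable activations, Whittle's average-reward relaxation is accurate up to an absolute constant, and up to a factor $1-O(\sqrt{\ln B/B})$ for large budgets. An explicit policy achieves these bounds without thresholds, indices or mixing estimates. This includes the upward-controlled random walks of \cite{KMK} with any number of states.

We have not optimized the constant $1/9$, and we do not know whether the factor $\sqrt{\ln B}$ is necessary. Random walks in which activation lowers the state are not covered. For them the commutator \eqref{eq:comm} has the opposite sign, and a late observation can itself do harm.

\appendices

\section{Proof of Lemma~\ref{lem:nominal}}\label{app:nominal}

\emph{Step 1: the value of \eqref{eq:lp} is at least $J^0+\Grel$.}
Fix a relaxed policy and an arm. Simulating the other arms internally gives a randomized single-arm policy with the same expected rewards and activations.

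In the collapsing model we modify this policy so that it also activates at all multiples of $L$. The modified policy runs the original one on labels. Let $b$ be the belief computed by the original policy, and let $\mu$ be the law of the true state given the simulated history. We maintain $\mu\succeq b$.
\begin{itemize}
\item If the original policy activates, apply Lemma~\ref{lem:relabel} with $K=I$ and give it the label $y$. This label has the law it expects, and $\mu^yP^1\succeq e_yP^1$.
\item If it is passive and the actual action is $A$, discard any observation. Then $\mu P^A\succeq\mu P^0\succeq bP^0$.
\end{itemize}
By Assumption~\ref{a:reward}, the expected reward does not decrease in any slot. The activation rate increases by at most $1/L$. From time $1$ on, the true observations and actions follow the finite decision process of Section~\ref{sec:decouple}. In the fully observed model no modification is needed.

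Choose a subsequence of horizons along which the expected state--action frequencies of all arms converge. The limits lie in the polytopes $\Psi_n$ and satisfy the constraint in \eqref{eq:lp}. Their total reward is at least that of the relaxed policy.

\emph{Step 2: gains are nonnegative.}
For $\psi\in\Psi_n$ put $\bar b=\sum\psi(\xi,a)b(\xi)$. By stationarity and \eqref{eq:mean},
\[
\bar b=\sum_{\xi,a}\psi(\xi,a)\,b(\xi)P^a\succeq\bar bP^0 .
\]
Iterating gives $\bar b\succeq\bar b(P^0)^t\to\pi$. Hence $R_n(\psi)\ge\bar br^0\ge\pi r^0$.

\emph{Step 3: ergodicity.}
Consider any rule that gives positive probability to every allowed action. The graph of $P^0+P^1$ is strongly connected. It is aperiodic because it contains the aperiodic recurrent class of $P^0$. This settles the fully observed model.

In the collapsing model, after any activation the hidden state can follow a path of at most $M-1$ edges to any $j$ and be observed there. So the chain is irreducible. Now fix a simple cycle of the graph. Starting from $(j,0)$, the hidden state can travel to this cycle, either traverse it or not, return to $j$, and be observed. Both routes take fewer than $3M\le L$ slots, so the cap on passive slots does not interfere. The period therefore divides the length of every simple cycle, and equals one.

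\emph{Step 4: mixing the solution.}
Let $\psi_n^*$ solve \eqref{eq:lp}. Let $\psi_n^\circ$ be the frequencies of the rule that activates with probability $1/L$ whenever it has a choice. By Step~3 they are positive on all allowed pairs. Forced activations are at least $L$ slots apart, so $\rho_n(\psi_n^\circ)\le2/L$.

Put $\psi_n=\kappa\psi_n^*+(1-\kappa)\psi_n^\circ$, and choose action $a$ in state $\xi$ with probability proportional to $\psi_n(\xi,a)$. By Step~3 this chain is irreducible and aperiodic, and its frequencies are $\psi_n$. Steps~1 and~2 give the bounds on the gains. Finally, $\rho_n\le\kappa+2/L$ and $\sum_n\rho_n\le\kappa B+2N/L$, where $L\ge100N$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:exec}}\label{app:exec}

We show inductively that, given the record, the true states are independent with laws $\mu_n$, and that \eqref{eq:inv} holds. Both statements hold initially. Actions are functions of the record, and each label depends only on the state of one arm, the record, and fresh randomness. Bayes' rule therefore preserves the first statement.

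Put $d=t-\sigma$. In the collapsing model, \eqref{eq:inv} is exactly the hypothesis of Lemma~\ref{lem:relabel}. If the arm is activated, monotonicity of $P^1$ and \eqref{eq:swap} give
\[
\mu^yP^1\succeq e_y(P^0)^dP^1\succeq e_yP^1(P^0)^d .
\]
The right side equals $b(\sigma+1)(P^0)^{(t+1)-(\sigma+1)}$, as required at time $t+1$. If the arm is not activated, multiply \eqref{eq:inv} by $P^0$. A passive advance replaces $b(\sigma)$ by $b(\sigma)P^0$ and lowers the exponent by one, so it leaves the bound unchanged.

In the fully observed model, an activation gives
\[
\mu P^1\succeq b(\sigma)(P^0)^dP^1\succeq b(\sigma)P^1(P^0)^d,
\]
so the first relabelling is valid. After it, or after a passive slot, we have $\mu\succeq b(\sigma)(P^0)^{t+1-\sigma}$ for the current values of $\mu$ and $\sigma$. If $\sigma\le t$ and $a(\sigma)=0$, this is the hypothesis of the next relabelling, and its conclusion restores the same bound.

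In either model, the arm whose entry is generated next is determined by the record. Given the record, that entry has the transition law of the arm's nominal chain. The same two facts hold when independent trajectories are drawn in advance and read in this order. Hence the two laws of the record coincide. \hfill$\square$

\section{Proof of Lemma~\ref{lem:reward}}\label{app:reward}

Fix the arm and a time $t$. For $0\le s\le t$, define
\[
f(s)=b(s)(P^0)^{t-s}r^0 .
\]
This is the expected reward at time $t$ if the nominal arm is never activated from time $s$ on. Define also $h(t)=b(t)\delta$ and
\[
h(s)=b(s)(P^1-P^0)(P^0)^{t-s-1}r^0,\qquad s<t .
\]
Assumptions~\ref{a:reward} and \ref{a:mono} give $h(s)\ge0$.

Let $\mathcal F_s$ be generated by this arm's entries up to time $s$ and the complete trajectories of the other arms. By \eqref{eq:mean}, $\E[f(s+1)\mid\mathcal F_s]=f(s)+a(s)h(s)$. Thus every stopping time $S\le t$ satisfies
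\begin{equation}\label{eq:stop}
\E f(S)=\E f(0)+\E\sum_{s<S}a(s)h(s).
\end{equation}
The nominal time $\sigma(t)$ is such a stopping time. Indeed, whether entry $s+1$ is read before slot $t$ is decided by entries already read.

By \eqref{eq:inv} and Assumption~\ref{a:reward},
\[
\mu(t)r^{A(t)}\ge f(\sigma(t))+O(t)h(t).
\]
To see this, note that $O(t)=1$ implies $\sigma(t)=t$ and $\mu(t)r^1\ge b(t)r^1$, and otherwise use $r^{A(t)}\ge r^0$. For $s<t$, the event $O(s)=1$ implies $\sigma(t)>s$. Applying \eqref{eq:stop} with $S=\sigma(t)$ gives
\begin{equation}\label{eq:real}
\E\,\mu(t)r^{A(t)}\ge\E f(0)+\E\sum_{s\le t}O(s)h(s).
\end{equation}
The left side is the true expected reward in slot $t$.

As $t\to\infty$, we have $\E f(0)=\omega(0)(P^0)^tr^0\to\pi r^0$. Applying \eqref{eq:stop} with $S=t$, and using ergodicity of the nominal chain, gives
\[
\E\sum_{s\le t}a(s)h(s)=\E\,b(t)r^{a(t)}-\E f(0)\longrightarrow g_n .
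\]

Fix $\epsilon'\in(\epsilon,1)$, and let $\tau$ be as in the definition of punctuality. By \eqref{eq:stop}, the part of this sum with $s<\tau$ has expectation at most
\[
\E f(\tau\wedge t)-\E f(0)+\|\delta\|_\infty\Pr(\tau>t).
\]
This tends to zero by bounded convergence, since $f(\tau\wedge t)\to\pi r^0$ almost surely. Both $\tau$ and $h(s)$ are functions of the arm's own trajectory. Conditioning on that trajectory therefore gives
\[
\E\sum_{s\le t}O(s)h(s)\ge(1-\epsilon')\,\E\sum_{\tau\le s\le t}a(s)h(s),
\]
and the right side tends to $(1-\epsilon')g_n$. Substitute this in \eqref{eq:real} and let $\epsilon'\downarrow\epsilon$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sched}}\label{app:sched}

Write $a[v,t]=\sum_{s=v}^ta(s)$, and similarly for other sequences. Unrolling the bucket recursion gives
\begin{equation}\label{eq:bucket}
w_m(t)=\max_{0\le v\le t+1}\big\{a_m[v,t]-\theta(t+1-v)\big\}.
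\end{equation}

\emph{Step 1: reduction to the start of a spell.}
Suppose that a spell of arm $n$ starts at $u$, that $Q_n(u-1)=0$, and that fewer than $B'$ other arms sharing its servers are engaged at $u$. Then arm $n$ obtains a reservation, and all its requests in this spell are served on time.

For each $u$ we construct an event $E_n(u)$ that depends only on the \emph{other} trajectories. Outside $E_n(u)$, the last two conditions will hold whenever a spell of arm $n$ starts at $u$. We then show that
\begin{equation}\label{eq:target}
\limsup_{u\to\infty}\Pr(E_n(u))\le\epsilon .
\end{equation}

This suffices. Given $\epsilon'>\epsilon$, choose $u_0$ such that $\Pr(E_n(u))\le\epsilon'$ for $u\ge u_0$. Let $\tau$ be the first time from $u_0$ on at which arm $n$ is not engaged. It is finite almost surely because $\rho_n<\theta$. A request at $s\ge\tau$ lies in a spell whose start $u>u_0$ is determined by trajectory $n$. The events $E_n(\cdot)$ are independent of that trajectory, so the required conditional bound follows.

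\emph{Step 2: a maximal inequality.}
Couple each chain, independently across arms, with a two-sided stationary copy so that the two agree from a finite time on. Define the stationary bucket by \eqref{eq:bucket}, with $v$ ranging over all integers up to $t+1$. It is finite because $\rho_m<\theta$. Once the requests agree, the larger bucket eventually empties, and the two buckets agree thereafter. Mark stationary versions with a tilde. Since $c_m[0,t]\le a_m[0,t]$, the ergodic theorem gives $\E\tilde c_m\le\rho_m$.

Let $Z(t)$ be a fixed bounded nonnegative function of $(a_m(t),c_m(t))_{m\ne n}$. Then $\tilde Z$ is stationary and ergodic. The maximal ergodic theorem \cite{Krengel} states that, for $z>0$,
\[
\Pr\Big(\sup_{v\le u}\frac{\tilde Z[v,u]}{u-v+1}\ge z\Big)\le\frac{\E\tilde Z}{z}.
\]
It follows that
\begin{equation}\label{eq:max}
\limsup_{u\to\infty}\Pr\Big(\max_{0\le v\le u}\frac{Z[v,u]}{u-v+1}\ge z\Big)\le\frac{\E\tilde Z}{z}.
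\end{equation}
This is trivial if $z\le\E\tilde Z$. Otherwise, only finitely many windows start before $Z$ and $\tilde Z$ coalesce. Their averages tend to $\E\tilde Z<z$ almost surely, and all other windows are windows of $\tilde Z$.

\emph{Step 3: part (a).}
Assign the arms in decreasing order of $\rho_n$, each to a group of currently least total rate. The last arm placed in a group found a total of at most $0.27$ there, and it is the smallest arm of that group. Hence, for every $n$, the other arms in its group have total rate at most $0.27$.

Let $Z(t)$ count their requests at time $t$. Let $E_n(u)$ be the event in \eqref{eq:max} with $z=1/2$, so that \eqref{eq:target} holds with $\epsilon=0.54$. Suppose that a spell of arm $n$ starts at $u$.

If another arm $m$ of the group is engaged at $u$, then \eqref{eq:bucket} gives $a_m[v,u]\ge(u-v+1)/2$ for some $v\le u$. So $E_n(u)$ occurs.

If $Q_n(u-1)>0$, the total backlog of the group is positive. Its single server never idles while an arm is pending. Hence, for some $v<u$,
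\[
Z[v,u-1]+a_n[v,u-1]\ge u-v+1 .
\]
Since $w_n(u-1)=0$, we have $a_n[v,u-1]\le(u-v)/2$. Thus $Z[v,u]\ge(u-v+1)/2$, and again $E_n(u)$ occurs.

\emph{Step 4: a potential for part (b).}
Put $\eta=1-\theta=1/B$ and
\[
\Lambda(t)=\sum_{m\ne n}\frac{c_m(t)}\theta,\qquad Z(t)=(\Lambda(t)-B+2)^+ .
\]
Measure the backlog in excess of the buckets by
\[
X_m(t)=(Q_m(t)-w_m(t))^+,\qquad X(t)=\sum_{m=1}^NX_m(t).
\]
We claim that, on every sample path,
\begin{equation}\label{eq:drift}
X(t)\le\big(X(t-1)+Z(t)-\eta\big)^+ .
\end{equation}
The sum $X$ includes arm $n$, but the process $Z$ that controls it does not depend on arm $n$.

In slot $t$, the difference $Q_m-w_m$ changes by $c_m(t)-A_m(t)$. Suppose first that fewer than $B$ arms are activated. A nonpending arm ends with $X_m(t)=0$. Every pending arm is served, so its difference falls by at least $\eta$. Therefore
\[
X(t)\le\sum_m(X_m(t-1)-\eta)^+\le(X(t-1)-\eta)^+ .
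\]

Suppose next that $B$ arms are activated. Every arm satisfies
\[
X_m(t)-X_m(t-1)\le c_m(t)/\theta-A_m(t),
\]
as the following three cases show.
\begin{itemize}
\item If $A_m(t)=0$, the increase is at most $c_m(t)$.
\item If $A_m(t)=1$ and the arm is engaged, $X_m$ does not increase, and the right side is zero.
\item If $A_m(t)=1$ and the arm is not engaged, then $w_m(t)=0$. The difference $Q_m-w_m$ is then nonnegative after it falls, so $X_m$ changes by exactly $c_m(t)-1$.
\end{itemize}
Summing, and using $c_n(t)/\theta\le1$, gives
\[
X(t)-X(t-1)\le\Lambda(t)+1-B\le Z(t)-1 .
\]
This proves \eqref{eq:drift}.

Let $E_n(u)$ be the event in \eqref{eq:max} with $z=\eta/2$, and suppose that it fails. Then $Z(u)<1$, so $\Lambda(u)<B$, and fewer than $B$ other arms are engaged at $u$. Moreover $X(u-1)=0$. Otherwise \eqref{eq:drift} and $X(-1)=0$ would give some $v<u$ with
\[
Z[v,u-1]>\eta(u-v)\ge\tfrac\eta2(u-v+1).
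\]
If a spell of arm $n$ starts at $u$, it follows that $Q_n(u-1)\le w_n(u-1)=0$. Thus $E_n(u)$ has the property required in Step~1.

\emph{Step 5: concentration.}
The variable $\tilde\Lambda$ is a sum of independent $[0,1]$-valued variables, and
\[
\E\tilde\Lambda\le\frac{(1-\zeta)B-3}{1-1/B}\le(1-\zeta)(B-2).
\]
For $B\ge20$ we have $\zeta<1$. Put $\lambda=-\ln(1-\zeta)\ge\zeta+\zeta^2/2$. Then
\[
\E e^{\lambda\tilde\Lambda}\le\exp\big((e^\lambda-1)\E\tilde\Lambda\big)\le e^{\zeta(B-2)} .
\]
Using $x^+\le e^{\lambda x}/(e\lambda)$, we obtain
\[
\E\tilde Z\le\frac{e^{-(B-2)\zeta^2/2}}{e\zeta}=\frac{e^{\zeta^2}}{e\zeta B^2}\le\frac1{\zeta B^2}.
\]
By \eqref{eq:max}, the bound \eqref{eq:target} holds with $\epsilon=2/(\zeta B)=(B\ln B)^{-1/2}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\emph{(a)} Take $N=2B$ two-state arms with $p_a=q_a=H^{-2}$, where $H\ge2$ is an integer. Let the initial laws be uniform, $r^0=0$ and $r^1=(0,1)^{\mathsf T}$. In every slot, the number $Y$ of arms in state $1$ is binomial with parameters $2B$ and $1/2$. Hence
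\[
G^*\le\E\min\{B,Y\}=B-\frac B2\binom{2B}{B}4^{-B}\le B\Big(1-\frac1{4\sqrt B}\Big).
\]
For the relaxation, divide time into blocks of length $H$. With probability $(1+2/H)^{-1}$, activate an arm in the first slot of a block, and continue to the end of the block if state $1$ is seen. Each arm is activated at rate at most $1/2$. Therefore
\[
\Grel\ge B\,\frac{1-1/H}{1+2/H},
\]
and it suffices to take $H$ large.

\emph{(b)} Let $M=3N+2$ and $q=1/(3N)$. Start from the walk with $p_0=0$, $q_0=q$, $p_1=1/2$ and $q_1=0$. Replace $P^1_{01}$ by $\nu\in(0,1/2)$ and $P^1_{00}$ by $1-\nu$. Under both actions, let the reward be $1$ in positive states and $0$ in state $0$.

Both matrices are nonnegative and bidiagonal, hence TP2. Also $P^1\succeq I\succeq P^0$. Assumptions~\ref{a:reward}, \ref{a:mono} and \ref{a:erg} hold with $\pi=e_0$, and $J^0=0$.

Consider the relaxed policy that activates an arm until the top state $3N+1$ is observed, rests for $3N$ slots, and repeats. After its first visit to the top, the arm never reaches $0$. A rest causes one downward step on average, so a cycle has three activations on average. The activation rate is thus at most $1/N$ per arm, and $\Grel=N$.

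Now fix a feasible policy, and divide time into blocks of length $H=NM$. Consider the event that, throughout a block, every activated arm stays in place and every passive arm in a positive state moves down. Given the past, its probability is at least $c=q^{NH}$, which does not depend on $\nu$.

Suppose that more than $B$ arms are positive at the start of the block. On this event, the sum of the states falls in every slot until some arm enters $0$. Such an entry must therefore occur within the block.

The expected number of exits from state $0$ in $T$ slots is at most $\nu BT$. So the expected number of entries is at most $N+\nu BT$. It follows that the long-run expected fraction of blocks starting with more than $B$ positive arms is at most $\nu BH/c$. Within a block, the expected number of exits from $0$ is at most $\nu BH$. Hence
\[
G^*\le B+\nu BH\Big(\frac Nc+1\Big),
\]
which is at most $B+\epsilon$ for small $\nu$. \hfill$\square$

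\end{document}
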